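# Necessary and Sufficient Conditions for Distribution-Free Convexity in Dynamic Inventory Repositioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the repositioning model of Benjaafar, Jiang, Li, and Li (2022), in which a fixed fleet serves one-way rentals and unmet demand is lost. Their main theorem asserts that the cost-to-go is convex under every demand distribution if return rates do not depend on the origin and the costs satisfy an inequality. We determine exactly when such a guarantee holds. First, with no assumption on return rates, we show that convexity holds under all nonstationary, Markov-modulated demand if and only if a unit operating alone never gains by turning a customer away. When destinations are unrestricted and return rates are bounded below, we give a closed-form sufficient condition, with or without origin independence. It is also necessary if there is no discounting, or if moving a unit to a location never costs more than losing a sale there. The condition is weaker than the published one when the lost sales penalties are equal and at least the smallest repositioning cost. For unequal penalties it corrects the published theorem, which we show to be false. Second, for origin-independent return rates and finitely many routing matrices, we show that the guarantee for all discount factors can be decided in polynomial time, whereas deciding it for one fixed discount factor below one is coNP-hard.

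**Keywords:** rental networks • inventory repositioning • lost sales • convexity • optimal policies

## 1. Introduction

We consider an operator whose fleet is spread over several locations. Customers arrive without notice, keep a unit for a random time, and leave it where they choose. Once per period, the operator may pay to move idle units in order to avoid lost sales.

Both the structure of the optimal policy and the cutting-plane methods used to compute it rest on convexity of the cost-to-go. Convexity is not automatic, because sales are the minimum of supply and demand, which makes the dynamics nonlinear. Theorem 1 of Benjaafar et al. (2022), henceforth BJLL, asserts convexity under every demand distribution, given two assumptions: rentals from all origins end at the same rate, and repositioning costs are small enough relative to lost sales penalties. It does not say whether either assumption is needed.

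We replace these assumptions with exact conditions. Our contributions are of two kinds.

- **Theory.** Theorem 1 gives a necessary and sufficient condition for convexity under all nonstationary, Markov-modulated demand. It allows origin-dependent, phase-type rental durations. Theorem 2 gives a closed-form condition for the BJLL model, with and without their first assumption. It is always sufficient, and it is necessary when there is no discounting or when no move costs more than the penalty at its destination. For example, take a common penalty and a common repositioning cost no larger than it. Then origin independence can be dropped, at all discount factors, exactly when at least half of each origin's rentals are guaranteed to end in every period. We also show that BJLL's theorem is false for unequal penalties (Example 1).

- **Computation.** For origin-independent return rates and finitely many routing matrices, Theorem 3 decides by linear programming whether convexity holds under all demand and all discount factors. Theorem 4 shows that the question is coNP-hard for a fixed discount factor below one.

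Section 2 discusses earlier work and Section 3 sets up the model. Sections 4 and 5 treat convexity and the optimal policy. Section 6 treats computation, and Section 7 concludes. Proofs are in the electronic companion that follows the references.

### 1.1. Notation

We write $e$ for the all-ones vector, $e_i$ for a unit vector, $Q_i$ for row $i$ of a matrix $Q$, and conv for the convex hull. Inequalities and minima between vectors are componentwise. For repositioning costs $c_{ij}$, we set $\bar c_l=\max_k c_{kl}$, $c_{\max}=\max_l\bar c_l$, and $c_{\min}=\min_{i\ne j}c_{ij}$. A vector $\lambda$ is *$c$-Lipschitz* if $\lambda_l-\lambda_k\le c_{kl}$ for all $k,l$.

## 2. Literature Review

The closest paper is BJLL. We take from it the model, the characterization of the optimal policy under convexity, and the plan of carrying bounds on marginal values through a backward induction. Where BJLL carry a chosen list of bounds, we carry the whole set of attainable marginal values. This is what yields necessity.

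He et al. (2020) treat one-period rentals. They relax sales to a decision variable, a device that BJLL and we also use. They obtain convexity when the average penalty of a trip covers the average cost of bringing the unit back to its origin. Jiang et al. (2025) use a cost condition of this type to compute and learn base-stock policies. These conditions are sufficient only, and Theorem 3 weakens that of He et al. for time-invariant costs and routing. Recent work on fluid models (Afèche et al. 2026) and static policies (Elmachtoub and Shi 2026) addresses different questions. We know of no earlier necessary and sufficient condition.

Several of our tools come from elsewhere. Reading a dual variable as the continuation value of one vehicle is common in fleet management (e.g., Ma et al. 2020). Comparing a unit that serves now with one that serves later resembles monotonicity arguments for closed queueing networks (Shanthikumar and Yao 1986). The coupling condition in Proposition 1 is related to the nonnegative curvature condition of Ollivier (2009). The linear programs in Theorem 3 use the convex hull formulation of Balas (1998).

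## 3. Problem Formulation

There are $n\ge2$ locations and a divisible fleet of size $N>0$. A lost sale at $i$ costs $\beta_i>0$. Moving a unit from $i$ to $j$ costs $c_{ij}\ge0$, where $c_{ii}=0$ and the triangle inequality holds. Changing the idle inventory from $x$ to $y$ costs

$$C(y-x)=\min\{c\cdot W: W\ge0,\ We=x,\ W^{T}e=y\}.$$

The discount factor is $\rho\in(0,1]$.

Ongoing rentals are divided into $m\ge n$ *phases* and recorded in $\gamma\in\mathbb R^m_+$. A rental that starts at $i$ enters phase $i$. A *return pattern* is a pair $R=(P,S)$ of nonnegative matrices, of sizes $m\times n$ and $m\times m$, with $Pe+Se=e$. During a period, a fraction $P_{kj}$ of phase $k$ is returned to location $j$, and a fraction $S_{kl}$ passes to phase $l$. If $y$ is the inventory after repositioning and $\omega$ is the sales vector, the next state is

$$\tau(y,\gamma,\omega,R)=\big(y-\omega+P^{T}(\gamma+\omega),\ S^{T}(\gamma+\omega)\big),$$

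where $\omega$ is padded with zeros when added to $\gamma$. States lie in $\Delta=\{(x,\gamma)\ge0:e\cdot x+e\cdot\gamma=N\}$.

A *network* consists of $\beta$, $c$, $\rho$, and a nonempty compact set $\mathcal R$ of possible patterns. An *instance* adds a horizon $T$ and a law for demands and returns. At the start of period $t$, the operator sees an exogenous signal $s_t$ with finitely many values. Given the past, the triple $(d_t,R_t,s_{t+1})$ has an arbitrary law that depends only on $(t,s_t)$. Here $R_t\in\mathcal R$, and the demand $d_t\ge0$ has finite mean. With $v_{T+1}=0$, the optimality equations are

$$
\begin{aligned}
U_t(y,\gamma)&=\beta\cdot(d_t-\omega)+\rho\, v_{t+1}\big(\tau(y,\gamma,\omega,R_t),s_{t+1}\big),\qquad \omega=\min(y,d_t),\\
u_t(y,\gamma,s)&=\mathbb E[U_t(y,\gamma)\mid s_t=s],\\
v_t(x,\gamma,s)&=\min\{C(y-x)+u_t(y,\gamma,s):y\ge0,\ e\cdot y=e\cdot x\}.
\end{aligned}
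$$

These equations define the functions on all of $\mathbb R_+^{n+m}$. We usually omit the signal from the notation.

**Definition 1.** A network is *convex* if $u_t$ is convex on $\Delta$ in every instance, for every period and signal.

The BJLL model is the case with no signals, $m=n$, and $S=\mathrm{Diag}(e-Pe)$. Its two assumptions are the following, for some $p\in(0,1]$.

- **(A1)** Each $P$ has equal row sums, which are at least $p$.
- **(A2)** $\rho c_{\max}-c_{\min}\le p(\beta_i-c_{\min})$ for all $i$.

We impose neither unless we say so.

## 4. Convexity of $u_t(y,\gamma)$

### 4.1. The Finite-Horizon Problem

Consider one unit operating alone, which earns $\beta_i$ for each rental from $i$. Let $\xi=(\lambda,\mu)\in\mathbb R^n\times\mathbb R^m$ list its values at the start of the next period: $\lambda_i$ if it is idle at $i$, and $\mu_k$ if it is in phase $k$. Under the pattern $R$, define

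$$b=\rho(P\lambda+S\mu),\qquad g_i(\xi,R)=\beta_i+b_i-\rho\lambda_i\quad(i\le n).\tag{1}$$

The *margin* $g_i$ is what the unit gains by accepting a customer at $i$ rather than staying idle. Let $h_i$ indicate whether a customer is present at $i$, and define

$$
\begin{aligned}
F_{R,h}(\xi)&=(a,b),& a_i&=\rho\lambda_i+h_i\,g_i(\xi,R),\\
H(a,b)&=(\hat a,b),& \hat a_i&=\max_j\,(a_j-c_{ij}).
\end{aligned}
$$

Thus $F$ accounts for one period of rentals and $H$ for one round of repositioning. Starting from $K_0=\{0\}$, let

$$A_{r+1}=\operatorname{conv}\{F_{R,h}(\xi):\xi\in K_r,\ R\in\mathcal R,\ h\in\{0,1\}^n\},\qquad K_{r+1}=\operatorname{conv}H(A_{r+1}).\tag{2}$$

These sets are compact and convex, and they do not depend on the instance. They increase with $r$ because $0\in K_1$.

For a compact convex set $K$, call $f:\mathbb R_+^{n+m}\to\mathbb R$ *$K$-regular* if, for every $z$, some $\xi\in K$ satisfies $f(z')\ge f(z)-\xi\cdot(z'-z)$ for all $z'$. Such a function is convex and Lipschitz.

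**Theorem 1.** *For any network and any horizon $T$, the following are equivalent.*

*(i) In every instance with horizon $T$, each $u_t$ is convex on $\Delta$.*

*(ii) $g(\xi,R)\ge0$ for all $\xi\in K_{T-1}$ and $R\in\mathcal R$.*

*When they hold, every instance with horizon $T$ also has these properties:*

*a. $u_t$ is $A_{T+1-t}$-regular and $v_t$ is $K_{T+1-t}$-regular;*

*b. $U_t$ is the value of the convex program*

$$U_t(y,\gamma)=\min_{0\le\omega\le\min(y,d_t)}\ \beta\cdot(d_t-\omega)+\rho\,v_{t+1}\big(\tau(y,\gamma,\omega,R_t)\big).\tag{3}$$

The proof, in Section EC.1, has two parts. For sufficiency, we show that subgradients of the fleet's cost follow the one-unit recursion (2) as long as margins are nonnegative. For necessity, we let demand at each location be either $0$ or $N$. Units then do not compete for customers, so the fleet's cost is affine, with any prescribed slope in $-A_r$. A negative margin then produces a concave kink one period earlier.

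**Corollary 1.** *A convex network remains convex when $\rho$ is lowered. It is convex for all $\rho\in(0,1)$ if and only if it is convex for $\rho=1$.*

### 4.2. Explicit Conditions

Let $m=n$ and $S=\mathrm{Diag}(e-Pe)$, as in BJLL. We consider two sets of patterns, neither of which restricts destinations.

- $\mathcal R^{\rm eq}$ contains all patterns that satisfy (A1). In this case, set $p_i=p$ for all $i$.
- $\mathcal R^{\rm free}$ contains all patterns in which row $i$ of $P$ sums to at least a given $p_i\in(0,1]$.

Let $w_{il}=p_i\bar c_l+(1-p_i)\beta_l$, and define

$$
Y_i=\begin{cases}\rho c_{\max}&\text{for }\mathcal R^{\rm eq},\\[2pt]
\rho\max\Big\{c_{\max},\ w_{ii},\ \max\limits_{j\ne i}\dfrac{w_{ij}}{1-\rho(1-p_i)}\Big\}&\text{for }\mathcal R^{\rm free},\end{cases}
$$

$$\Phi_{il}=\max\big\{\bar c_l,\ w_{il}+(1-p_i)Y_i\mathbf 1\{l\ne i\}\big\}.$$

The number $Y_i$ bounds how much more a rental from another origin can be worth than a rental from $i$.

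**Theorem 2.** *A network with pattern set $\mathcal R^{\rm eq}$ or $\mathcal R^{\rm free}$ is convex if*

$$\rho(\Phi_{il}-c_{il})\le\beta_i\qquad\text{for all }i,l.\tag{4}$$

*Conversely, suppose that $\rho=1$ or that $\bar c_l\le\beta_l$ for all $l$. If (4) fails, then $u_1$ is nonconvex in some deterministic instance.*

By Corollary 1, condition (4) at $\rho=1$ characterizes convexity for all discount factors, with no restriction on costs. We note three consequences.

*Dropping (A1).* Let $\beta_i=\beta$, $p_i=p$, and $c_{ij}=c\le\beta$ for $i\ne j$. For $\mathcal R^{\rm free}$ and $\rho=1$, condition (4) reduces to $(1-p)/p\le1$. The network is therefore convex for all discount factors **if and only if $p\ge1/2$**. The Car2Go return fractions estimated in BJLL's Table EC.1 vary with the origin, but all exceed $0.6$.

*Equal penalties under (A1).* Let $\beta_i=\beta\ge c_{\min}$, an inequality that BJLL use implicitly. Then (A2) implies (4), and (4) gives all the derivative bounds in BJLL's theorem (Section EC.3). Condition (4) is strictly weaker. It holds at every $\rho$ if $c_{\max}\le\beta$ and $c_{\max}-c_{\min}\le p\beta$, whereas (A2) holds at every $\rho$ only if $c_{\max}-c_{\min}\le p(\beta-c_{\min})$.

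*Unequal penalties under (A1).* If $\bar c_l\le\beta_l$ for all $l$, the exact condition is

$$\rho\big[p\,\bar c_l+(1-p)(\beta_l+\rho c_{\max})-c_{il}\big]\le\beta_i\qquad\text{for all }i\ne l.$$

For $p<1$, this limits $\beta_l$ in terms of $\beta_i$. Assumption (A2) has no such limit, and Example 1 shows the consequence.

When the return law is known, durations can be long and origin dependent, and repositioning can be expensive. Let $\mathcal R=\{(P,S)\}$, with any number of phases, and suppose that every rental eventually ends. The duration $L_i$ and destination $Z_i$ of a rental from $i$ satisfy $\Pr(L_i=\ell,Z_i=k)=(S^{\ell-1}P)_{ik}$. Every joint law with bounded duration arises in this way.

**Proposition 1.** *Such a network is convex for every $\rho$ if, for all $i\ne j$, some coupling of $(L_i,Z_i)$ and $(L_j,Z_j)$ satisfies $\beta_j-\beta_i+\mathbb E\,\Gamma_{ij}\le c_{ij}$, where $\beta_{\max}=\max_k\beta_k$ and*

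$$\Gamma_{ij}=\begin{cases}c_{Z_iZ_j}&\text{if }L_i\le L_j+1,\\ c_{\max}+\beta_{\max}(L_i-L_j-1)&\text{otherwise.}\end{cases}$$

With a common penalty and a common repositioning cost, it is enough that each $L_i$ be stochastically no larger than each $L_j+1$. The ratio of the two costs is then irrelevant.

### 4.3. The Infinite-Horizon Problem

Let $\rho<1$, and let the law of $(d_t,R_t,s_{t+1})$ given $s_t$ be the same in every period. Write $u$ and $v$ for the infinite-horizon counterparts of $u_t$ and $v_t$.

**Corollary 2.** *In a convex network, $u$ and $v$ are convex and continuous on $\Delta$, and (3) holds with $v$ in place of $v_{t+1}$.*

## 5. The Optimal Repositioning Policy

Fix the period, the signal, and $\gamma$. The *no-repositioning set* is

$$\Omega(\gamma)=\{x:(x,\gamma)\in\Delta,\ v_t(x,\gamma)=u_t(x,\gamma)\}.$$

Theorem 3 of BJLL establishes the conclusion below whenever the function $u_t(\cdot,\gamma)$ is convex and continuous. Its proof does not use (A1) or (A2), so it combines directly with Section 4.

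**Corollary 3.** *In a convex network, over a finite horizon or in the setting of Section 4.3, $\Omega(\gamma)$ is nonempty, compact, and connected. Some optimal policy leaves every inventory vector in $\Omega(\gamma)$ unchanged and moves every other one to the boundary of $\Omega(\gamma)$.*

The next example satisfies (A1) and (A2), yet both convexity and connectedness fail.

**Example 1.** Let $n=T=2$, $N=1$, $\rho=1/2$, $c_{12}=c_{21}=1$, $\beta=(1,9)$, and $P=I/2$. Demand is $(1/4,0)$ in period 1 and $(0,1)$ in period 2. Assumption (A2) holds because its left side is negative and its right side is not.

In period 2 all idle units move to location 2, so $v_2(x,\gamma)=9-8x_1-9x_2$. In period 1, take $\gamma=0$ and inventory $(\theta,1-\theta)$. With $\omega_1=\min(\theta,1/4)$, the next idle inventory is $(\theta-\omega_1/2,\,1-\theta)$. Hence

$$u_1=\tfrac14+\tfrac\theta2+\min\{\theta,\tfrac14\},\qquad v_1=\tfrac14+\min\{\theta,\ \tfrac14+\tfrac\theta2\}.$$

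Neither function is convex, and $\Omega(0)$ corresponds to $\theta\in\{0\}\cup[1/2,1]$.

Convexity of $u$ also fails over an infinite horizon with constant demand $(1/4,1)$. Substitution shows that $v$ is affine with slope $-(\lambda,\mu)$, where $\lambda=(25/2,27/2)$ and $\mu=(25/6,9/2)$. Then $u$ is an affine function plus $\frac{13}{12}\min\{y_1,1/4\}$.

Theorems 1 and 2 of BJLL are thus false as stated. The proof of their Proposition EC.3 bounds $\sum_i\beta_i\xi_i$ by $\sum_i\beta_i\eta_i$, where $\xi$ is a redistribution of $\eta$ across locations. This step is valid for equal penalties but not in general.

## 6. Testing a Network for Convexity

Knowledge of destinations can certify networks that Theorem 2 does not. Let $\mathcal Q$ be a nonempty compact set of stochastic $n\times n$ routing matrices. Let $\mathcal I\subset(0,1]$ be a compact set of return rates with smallest element $p$, and take

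$$\mathcal R=\{(qQ,(1-q)I):q\in\mathcal I,\ Q\in\mathcal Q\}.\tag{5}$$

The benchmark instances in BJLL have this form with a single $Q$. Define

$$\Lambda=\{\nu:\nu\text{ is }c\text{-Lipschitz},\ \nu\le\beta+Q\nu\ \ \forall Q\in\mathcal Q\},\qquad D=\operatorname{conv}\{(\nu,Q\nu):\nu\in\Lambda,\ Q\in\mathcal Q\}.$$

**Theorem 3.** *A network of the form (5) is convex for every $\rho\in(0,1)$ if and only if*

$$\beta_j+b_j-c_{ij}\le\beta_i+(1-q)b_i+q\sum_kQ_{ik}\max\{\nu_k,\ \beta_j+b_j-c_{kj}\}\tag{6}$$

*for all $(\nu,b)\in D$, $Q\in\mathcal Q$, $q\in\{p,1\}$, and $i,j$. For finite $\mathcal Q$ and rational data, this can be decided by $2|\mathcal Q|n^2$ linear programs of polynomial size. If $|\mathcal Q|=1$, every failure is witnessed by an instance without signals.*

For $\mathcal Q=\{Q\}$, we have $b=Q\nu$, and (6) holds automatically when $j=i$. Keeping only one argument of the maximum shows that either of the following suffices:

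$$\beta_j-\beta_i+C(Q_j-Q_i)\le c_{ij}\quad\text{for all }i\ne j;\tag{7}$$

$$p=1\quad\text{and}\quad\sum_kQ_{ik}c_{kj}\le\beta_i+c_{ij}\quad\text{for all }i\ne j.\tag{8}$$

Condition (7) does not involve the return rate. By the triangle inequality, (8) follows from the condition $\sum_kQ_{ik}c_{ki}\le\beta_i$ of He et al. (2020) for one-period rentals. Unlike that condition, it holds for all penalties when repositioning costs are uniform.

Unless P = NP, Theorem 3 has no polynomial-time analogue for a single discount factor below one.

**Theorem 4.** *For every fixed rational $\rho\in(0,1)$, deciding whether a network is convex is coNP-hard, even for one-period rentals and a single routing matrix.*

## 7. Conclusion

Whether the repositioning problem is convex under all demand is a question about one unit. This reduction gives exact closed-form conditions, removes the need for origin-independent returns, and identifies a case that linear programming decides.

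Our necessity results use nonstationary demand. Those in Theorem 1, and in Theorem 3 with several routing matrices, also use signals. A network that fails our tests may still have a convex cost-to-go under a particular demand law. For $\rho<1$, we have not shown that (4) is necessary when some $\bar c_l$ exceeds $\beta_l$, although Theorem 1 still applies. An exact condition for stationary demand remains open.

---

# Electronic Companion

## EC.1. Proof of Theorem 1

Write $O=\mathbb R^{n+m}_+$ and $\sigma_K(z)=\max_{\xi\in K}\xi\cdot z$.

**Lemma EC.1.** *A function $f:O\to\mathbb R$ is $K$-regular if and only if it is convex and $f(z)-f(z')\le\sigma_K(z'-z)$ for all $z,z'\in O$. Consequently, finite-valued expectations and suprema of $K$-regular functions are $K$-regular.*

*Proof.* The "only if" part is immediate. For the converse, set $f=+\infty$ off $O$. The inequality says that $z$ minimizes $f(\cdot)+\sigma_K(\cdot-z)$. The subdifferential of a proper convex function plus a finite convex function is the sum of their subdifferentials (Rockafellar 1970, Theorem 23.8). Hence $0\in\partial f(z)+K$, which is regularity. Convexity and the inequality are both preserved by expectations and suprema. □

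**Lemma EC.2.** *Suppose that $v_{t+1}$ is $K_r$-regular for every signal and that $g\ge0$ on $K_r\times\mathcal R$. Then (3) holds and $u_t$ is $A_{r+1}$-regular.*

*Proof.* Fix a realization $(d,R,s_{t+1})$, and let $G(y,\gamma,\omega)$ be the objective in (3). For any $\xi=(\lambda,\mu)$, definition (1) gives

$$\beta\cdot\omega+\rho\,\xi\cdot\tau(y,\gamma,\omega,R)=\rho\lambda\cdot y+b\cdot\gamma+g\cdot\omega.\tag{EC.1}$$

Fix $(y,\gamma)$, let $\omega=\min(y,d)$, and choose $\xi\in K_r$ so that $-\xi$ is a subgradient of $v_{t+1}$ at $\tau(y,\gamma,\omega,R)$. For any $(y',\gamma')\in O$ and $0\le\omega'\le\min(y',d)$, (EC.1) yields

$$G(y',\gamma',\omega')\ge U_t(y,\gamma)-\rho\lambda\cdot(y'-y)-b\cdot(\gamma'-\gamma)-g\cdot(\omega'-\omega).$$

Let $h_i=\mathbf 1\{y_i<d_i\}$. Then $\omega_i'-\omega_i\le h_i(y_i'-y_i)$, because $\omega_i=y_i$ when $h_i=1$ and $\omega_i=d_i$ otherwise. Since $g\ge0$,

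$$G(y',\gamma',\omega')\ge U_t(y,\gamma)-F_{R,h}(\xi)\cdot(y'-y,\gamma'-\gamma).$$

Taking $(y',\gamma')=(y,\gamma)$ proves (3). Taking $\omega'=\min(y',d)$ shows that $U_t$ is $A_{r+1}$-regular. By Lemma EC.1, so is $u_t$. □

**Lemma EC.3.** *If $u_t$ is $A_r$-regular, then $v_t$ is $K_r$-regular.*

*Proof.* Let $\phi(\zeta)=\inf_{z\in O}\{u_t(z)+\zeta\cdot z\}$, which is concave and upper semicontinuous. Let $A'=\{\zeta\in A_r:\phi(\zeta)>-\infty\}$, which is convex. Regularity gives $u_t(z)=\max_{\zeta\in A'}\{\phi(\zeta)-\zeta\cdot z\}$. Therefore

$$v_t(x,\gamma)=\min_{W\ge0,\,We=x}\ \sup_{(a,b)\in A'}\Big\{\phi(a,b)+\sum_{i,j}W_{ij}(c_{ij}-a_j)-b\cdot\gamma\Big\}.$$

The objective is affine in $W$ on a compact convex set, and concave and upper semicontinuous in $(a,b)$ on a convex set. Under these conditions, the minimax theorem of Sion (1958) lets us exchange the two operations. This gives

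$$v_t(x,\gamma)=\sup_{(a,b)\in A'}\{\phi(a,b)-\hat a\cdot x-b\cdot\gamma\}.$$

Each of these affine functions is $K_r$-regular, so Lemma EC.1 applies. □

*Sufficiency.* Assume (ii). The sets $K_r$ increase, so $g\ge0$ on $K_r\times\mathcal R$ for all $r\le T-1$. The function $v_{T+1}=0$ is $K_0$-regular. Backward induction with Lemmas EC.2 and EC.3 proves (a), (b), and (i).

*Necessity.* We first claim the following for $1\le r\le T$. Given finitely many $\zeta\in A_r$, we can choose the laws of the last $r$ periods, and one signal $s_\zeta$ for each $\zeta$, so that $u_{T+1-r}(\cdot,s_\zeta)$ is affine on $\Delta$ with slope $-\zeta$. In that case, $v_{T+1-r}(\cdot,s_\zeta)$ is affine with slope $-H(\zeta)$, because each unit is sent to its best location.

We use induction on $r$. Since $F_{R,h}$ is affine, $\zeta$ is a finite convex combination of points $F_{R,h}(\xi)$. Here $\xi=0$ if $r=1$, and otherwise $\xi=H(\zeta')$ for some $\zeta'\in A_{r-1}$. Apply the induction hypothesis to the finitely many $\zeta'$ that occur. Given $s_\zeta$, draw $(d,R,s_{t+1})=(Nh,R,s_{\zeta'})$ with the weights of the combination, using any next signal if $r=1$. On $\Delta$, sales are $\omega_i=h_iy_i$. By (EC.1), $U_t$ is affine with slope $-F_{R,h}(\xi)$. Averaging proves the claim.

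Now suppose that $g_i(\xi,R)<0$ for some $\xi\in K_{T-1}$. Then $T\ge2$, because $g(0,R)=\beta$. Since $g_i$ is affine in $\xi$, we may take $\xi=H(\zeta)$ with $\zeta\in A_{T-1}$. In period 1, use demand $(N/2)e_i$, pattern $R$, and next signal $s_\zeta$. By (EC.1),

$$u_1(y,\gamma)=(\text{affine function})-g_i(\xi,R)\min\{y_i,N/2\}.$$

This is not convex on the segment from $(Ne_i,0)$ to $(Ne_j,0)$, for any $j\ne i$. □

The remaining proofs use Theorem 1 through two devices.

**Invariant pairs.** Call convex sets $(K,A)$ an *invariant pair* if

- $0\in K$, and $g\ge0$ on $K\times\mathcal R$;
- $F_{R,h}(K)\subseteq A$ for all $R\in\mathcal R$ and $h\in\{0,1\}^n$;
- $H(A)\subseteq K$.

Then $K_r\subseteq K$ and $A_r\subseteq A$ for all $r$, so the network is convex. When $g\ge0$, the vector $(a,b)=F_{R,h}(\lambda,\mu)$ satisfies

$$\rho\lambda_i\le a_i\le\beta_i+b_i.\tag{EC.2}$$

Also, $\hat a\ge a$, the vector $\hat a$ is $c$-Lipschitz by the triangle inequality, and $\hat a=a$ if $a$ is $c$-Lipschitz.

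**Chains.** A *chain* is a sequence $\xi_0=0$, $\xi_{r+1}=H(F_{R_r,h_r}(\xi_r))$, with $R_r\in\mathcal R$ and $h_r\in[0,1]^n$. Since $F$ is affine in $h$, we have $\xi_r\in K_r$. If a chain reaches a negative margin, the construction above needs no signals: demand at $i$ is $N$ with probability $h_{r,i}$ and zero otherwise, independently over time. If all $h_r$ are binary, the instance is deterministic.

## EC.2. Proofs of Corollaries 1 and 2

Let $\rho'\le\rho$. Evaluating $F$ and $g$ at $\xi$ with discount factor $\rho'$ is the same as evaluating them at $(\rho'/\rho)\xi$ with discount factor $\rho$. Each $K_r(\rho)$ is convex and contains $0$. By induction, $K_r(\rho')\subseteq K_r(\rho)$, and nonnegative margins at $\rho$ imply nonnegative margins at $\rho'$. In a fixed instance, $u_t$ is continuous in $\rho$, so convexity passes to the limit $\rho\uparrow1$. This proves Corollary 1.

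For Corollary 2, expected one-period costs are bounded on $\Delta$. The finite-horizon functions $v_1$ and $u_1$ therefore converge uniformly to $v$ and $u$ as $T\to\infty$. Uniform limits preserve convexity, continuity, and (3). □

## EC.3. Proof of Theorem 2

*Sufficiency.* Let $K$ consist of the $(\lambda,\mu)$ such that $\lambda$ is $c$-Lipschitz and, for all $i,j,k$ and $q\in[p_i,1]$,

$$\mu_j-\lambda_k\le c_{\max},\qquad\mu_j-\mu_i\le Y_i,$$

$$\lambda_j-q\lambda_k-(1-q)\mu_i\le\max_l(\Phi_{il}-c_{jl}).\tag{EC.3}$$

Let $A$ consist of the $(a,b)$ such that, for all $i,j,k$,

$$a_i\le\beta_i+b_i,\qquad b_j-a_k\le\rho c_{\max},\qquad b_j-b_i\le Y_i.\tag{EC.4}$$

Both sets are convex, and $0\in K$. We show that they form an invariant pair.

Take $(\lambda,\mu)\in K$ and a pattern whose $i$th row sums to $q$. Then $b_i/\rho$ is an average over $k$ of $q\lambda_k+(1-q)\mu_i$. Thus (EC.3) with $j=i$, together with (4), gives $g_i\ge0$. So (EC.2) holds.

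Next, $b_j/\rho$ is an average of $\mu_j$ and the entries of $\lambda$. Hence $b_j-a_k\le b_j-\rho\lambda_k\le\rho c_{\max}$. It remains to bound $b_j-b_i$.

- For $\mathcal R^{\rm eq}$, both rows sum to $q$, so $b_j-b_i\le\rho(qc_{\max}+(1-q)Y_i)\le Y_i$.
- For $\mathcal R^{\rm free}$, the definition of $Y_i$ gives $\Phi_{il}\le Y_i/\rho$ for every $l$. By (EC.3), each entry of $\lambda$ exceeds $b_i/\rho$ by at most $Y_i/\rho$. Also $\mu_j-b_i/\rho\le qc_{\max}+(1-q)Y_i\le Y_i/\rho$. Averaging gives $b_j-b_i\le Y_i$.

Thus $F_{R,h}(K)\subseteq A$.

For $(a,b)\in A$, the point $(\hat a,b)$ clearly meets all conditions for $K$ except possibly (EC.3). Choose $l$ with $\hat a_j=a_l-c_{jl}$. Since $\hat a_k\ge a_l-\bar c_l$,

$$\hat a_j-q\hat a_k-(1-q)b_i\le q\bar c_l+(1-q)\big(\beta_l+Y_i\mathbf 1\{l\ne i\}\big)-c_{jl}\le\Phi_{il}-c_{jl}.$$

The last step holds because the middle expression is affine in $q\in[p_i,1]$. Thus $H(A)\subseteq K$.

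*Necessity when $\bar c_l\le\beta_l$ for all $l$.* In this case, (4) holds for $l=i$, and $\Phi_{il}=w_{il}+(1-p_i)Y_i$ for $l\ne i$. Suppose that (4) fails for some $i\ne l$.

Say that $(\lambda,\mu)$ has *center* $j$ and *gap* $G$ if $\lambda_k=\lambda_j-c_{kj}$ for all $k$ and $\lambda_j-\mu_i=G$. We build chains from two moves.

- *Start at $j$.* Applying $h=e_j$ to $0$ gives center $j$ and gap $\beta_j$, because $\beta_j\ge\bar c_j$.
- *Step to $j'\ne i$ at rate $q\in\{p_i,1\}$.* Suppose the center is $j$ and the gap is $G$. Let row $i$ of $P$ return a fraction $q$ to a location $k$ with $c_{kj}=\bar c_j$. Let every other row return everything to $j$, and let $h=e_{j'}$. Then $a_{j'}=\beta_{j'}+\rho\lambda_j$, and all other entries of $a$ are at most $\rho\lambda_j$. Since $\beta_{j'}\ge\bar c_{j'}$, the new center is $j'$. The new gap is $\beta_{j'}+\rho(q\bar c_j+(1-q)G)$.

The pattern used in a step lies in $\mathcal R^{\rm free}$, and it lies in $\mathcal R^{\rm eq}$ when $q=1$. Each of the following chains ends with center $l$ and gap $\beta_l+Y$.

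1. Start at $j$ with $\bar c_j=c_{\max}$, and step to $l$ at rate $1$. Then $Y=\rho c_{\max}$.
2. Start at $i$, and step to $l$ at rate $p_i$. Then $Y=\rho w_{ii}$.
3. Start at $j\ne i$, step to $j$ a total of $r$ times, and then step to $l$, always at rate $p_i$. Then $Y=\rho w_{ij}\sum_{k=0}^r(\rho(1-p_i))^k$.

For $\mathcal R^{\rm eq}$, the first chain gives $Y=Y_i$. For $\mathcal R^{\rm free}$, one of the three gives $Y$ arbitrarily close to $Y_i$.

Finally, take a pattern with row sums $p_1,\dots,p_n$ whose $i$th row is concentrated on a location $k$ with $c_{kl}=\bar c_l$. Its margin is

$$g_i=\beta_i-\rho\big(w_{il}+(1-p_i)Y-c_{il}\big),$$

which is negative when $Y$ is close to $Y_i$.

*Necessity when $\rho=1$.* By the previous case, we may assume that $\bar c_i>\beta_i$ for some $i$. Repeatedly apply $h=e_i$, with every rental returned at once to $i$. By induction and the triangle inequality, after $r$ steps we have $\lambda_k=\max\{0,r\beta_i-c_{ki}\}$. Take $r$ with $r\beta_i\ge\bar c_i$, and consider the pattern that returns everything to a location $k$ with $c_{ki}=\bar c_i$. Its margin is $g_i=\beta_i-\bar c_i<0$. □

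*Comparison with (A2).* Consider $\mathcal R^{\rm eq}$ with $\beta_i=\beta\ge c_{\min}$, and assume (A2). Then $\rho c_{\max}\le\beta$. This gives (4) for $l=i$, and also for the first argument of $\Phi_{il}$. For $l\ne i$, the second argument contributes at most

$$p\rho c_{\max}+(1-p)(\beta+\rho c_{\max}-c_{\min})=\beta+(\rho c_{\max}-c_{\min})-p(\beta-c_{\min})\le\beta$$

to the left side of (4). So (A2) implies (4).

Condition (4) itself implies $\rho c_{\max}\le\beta$. By (EC.4), every $(a,b)\in A_r$ then satisfies $|a_i-b_i|\le\beta$ and $b_j-b_i\le\rho c_{\max}$, and any two of its coordinates differ by at most $2\beta$. By regularity, these bounds give parts (b) and (c) of BJLL's Theorem 1. They also give part (d), with the smaller Lipschitz constant $\sqrt{2n}\,\beta$.

## EC.4. Proof of Proposition 1

By Corollary 1, we may take $\rho=1$. A *profile* is a sequence of vectors and scalars $(\lambda^\ell,M^\ell)_{\ell\ge0}$, zero for all large $\ell$, in which each $\lambda^\ell$ is $c$-Lipschitz and

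$$\lambda^{\ell+1}\le\lambda^\ell,\qquad M^\ell-c_{\max}\le\lambda^\ell_k\le M^\ell,\qquad0\le M^\ell-M^{\ell+1}\le\beta_{\max}.$$

Profiles form a convex set. Let $K$ consist of the points $(\lambda^0,\sum_{\ell\ge1}S^{\ell-1}P\lambda^\ell)$ that come from a profile and have $g\ge0$. For such a point,

$$b=\sum_{\ell\ge1}S^{\ell-1}P\lambda^{\ell-1},\qquad\text{so that}\quad b_i=\mathbb E\,\lambda^{L_i-1}_{Z_i}\quad(i\le n).\tag{EC.5}$$

Let $A$ consist of the $(a,b)$ for which some profile satisfies (EC.5) and $\lambda^0_i\le a_i\le\beta_i+b_i$ for all $i\le n$. Both sets are convex, $0\in K$, and $F_{R,h}(K)\subseteq A$ by (EC.2).

Take $(a,b)\in A$. Prepend the term $(\hat a,\max\{M^0,\max_ka_k\})$ to its profile. The result $(\tilde\lambda^\ell,\tilde M^\ell)$ is again a profile, because $\hat a\ge\lambda^0$, $\hat a_k\ge\max_ja_j-c_{\max}$, and $a_j\le\beta_{\max}+M^0$. It generates the point $(\hat a,b)$, and $b_j=\mathbb E\,\tilde\lambda^{L_j}_{Z_j}$.

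Choose $j$ with $\hat a_i=a_j-c_{ij}$. The margin of $(\hat a,b)$ at $i$ is at least

$$\beta_i-\beta_j+c_{ij}-\mathbb E\big[\tilde\lambda^{L_j}_{Z_j}-\tilde\lambda^{L_i-1}_{Z_i}\big].$$

If $j=i$, this is nonnegative because the profile is nonincreasing. If $j\ne i$, use the given coupling.

- When $L_i-1\le L_j$, monotonicity and the Lipschitz property bound the bracket by $c_{Z_iZ_j}$.
- Otherwise, the bracket is at most $\tilde M^{L_j}-\tilde M^{L_i-1}+c_{\max}\le\Gamma_{ij}$.

The margin is therefore nonnegative, and $(K,A)$ is an invariant pair. □

## EC.5. Proof of Theorem 3

By Corollary 1, we may take $\rho=1$.

*Sufficiency.* Let $A$ consist of the $(a,b)$ such that $\nu\le a\le\beta+b$ for some $\nu$ with $(\nu,b)\in D$. Let $K$ consist of the $(\lambda,\mu)$ such that $\lambda$ is $c$-Lipschitz, $(\nu,\mu)\in D$ for some $\nu\le\lambda$, and

$$\lambda\le\beta+qQ\lambda+(1-q)\mu\qquad\text{for all }Q\in\mathcal Q,\ q\in\{p,1\}.\tag{EC.6}$$

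Both sets are convex, and $0\in K$. Inequality (EC.6) extends to all $q\in[p,1]$, so $g\ge0$ on $K$. At $q=1$, it shows that $\lambda\in\Lambda$.

Take $(\lambda,\mu)\in K$, a pattern $(qQ,(1-q)I)$, and $(a,b)=F_{R,h}(\lambda,\mu)$. Put $\nu'=q\lambda+(1-q)\nu$. Then $(\nu',b)=q(\lambda,Q\lambda)+(1-q)(\nu,\mu)\in D$, and $\nu'\le\lambda\le a\le\beta+b$. Thus $(a,b)\in A$.

Now take $(a,b)\in A$, and choose $j$ with $\hat a_i=a_j-c_{ij}$. The function

$$\alpha\mapsto\alpha-q\sum_kQ_{ik}\max\{\nu_k,\alpha-c_{kj}\}$$

is nondecreasing. Hence (6) remains true when $\beta_j+b_j$ is replaced on both sides by $a_j\le\beta_j+b_j$. Since $\hat a_k\ge\max\{\nu_k,a_j-c_{kj}\}$, the point $(\hat a,b)$ satisfies (EC.6). Thus $H(A)\subseteq K$, and $(K,A)$ is an invariant pair.

*Necessity.* Suppose that the network is convex. Let $\bar K$ and $\bar A$ be the closures of $\bigcup_rK_r$ and $\bigcup_rA_r$. By Theorem 1 and continuity, they form an invariant pair.

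We first show that $(\nu,Q\nu)$ is a limit of chain points whenever $\nu\in\Lambda$, $\nu\ge0$, and $Q\in\mathcal Q$. The idea is to build $\nu$ slowly. Fix $\theta\in(0,1)$ and an integer $J$ with $\|\nu\|_\infty/(pJ)\le(1-\theta)\min_i\beta_i$. Define

$$\lambda^r=\min\{r/J,1\}\,\theta\nu,\qquad\eta^0=0,\qquad\eta^{r+1}=p\lambda^r+(1-p)\eta^r.$$

We have $\lambda^{r+1}-\eta^{r+1}=(\lambda^{r+1}-\lambda^r)+(1-p)(\lambda^r-\eta^r)$. By induction, $0\le\lambda^r-\eta^r\le\nu/(pJ)$. Also $\lambda^{r+1}\le\theta\beta+Q\lambda^{r+1}$, because $\nu\in\Lambda$. Together, these give

$$\lambda^r\le\lambda^{r+1}\le\beta+Q\eta^{r+1}.$$

Under the pattern $(pQ,(1-p)I)$, the point $(\lambda^r,Q\eta^r)$ has $b=Q\eta^{r+1}$. By the last display, some $h\in[0,1]^n$ gives $a=\lambda^{r+1}$, which is $c$-Lipschitz. So $(\lambda^r,Q\eta^r)_{r\ge0}$ is a chain. It converges to $\theta(\nu,Q\nu)$, and letting $\theta\uparrow1$ proves the assertion.

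Now fix $j$, and write $(\nu,b)\in D$ as a finite convex combination of points $(\nu^r,Q^r\nu^r)$. Adding the same multiple of $e$ to every $\nu^r$ preserves membership in $\Lambda$ and does not affect (6). So we may assume that each $\nu^r\ge0$, and then each of these points lies in $\bar K$.

Apply $F$ to the $r$th point with pattern $(pQ^r,(1-p)I)$ and $h=e_j$, and average the results. We obtain $(a,b)\in\bar A$, where $a$ equals $\nu$ except that $a_j=\beta_j+b_j\ge\nu_j$. Applying $H$ gives $(\lambda,b)\in\bar K$, with

$$\lambda_k=\max\{\nu_k,\ \beta_j+b_j-c_{kj}\}.$$

For any $Q\in\mathcal Q$, the margins of this point under $(pQ,(1-p)I)$ are nonnegative, which gives (6) for $q=p$. Next, apply that pattern repeatedly with $h=0$. The points converge to $(\lambda,Q\lambda)\in\bar K$. Hence $\lambda\le\beta+Q\lambda$, which gives (6) for $q=1$.

If $|\mathcal Q|=1$, no averaging is needed, and every point used is a limit of chain points. A failure of (6) then gives a finite chain with a negative margin. By continuity, the margin stays negative for $\rho$ slightly below one.

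*Computation.* For finite $\mathcal Q=\{Q^r\}$, the set $D$ consists of the sums $\sum_r(\nu^r,Q^r\nu^r)$ for which some probability vector $\pi$ satisfies

$$\nu^r_l-\nu^r_k\le\pi_rc_{kl},\qquad\nu^r\le\pi_r\beta+Q\nu^r\qquad\text{for all }r,k,l\text{ and }Q\in\mathcal Q.$$

A block with $\pi_r=0$ is a multiple of $e$ and can be absorbed into a block of positive weight. For fixed $(Q,q,i,j)$, the right side of (6) minus the left side is affine plus a nonnegative combination of $n$ maxima of two affine functions. Minimizing it over $D$ is a linear program of polynomial size. □

## EC.6. Proof of Theorem 4

Let $(V,E)$ be a graph with $M\ge1$ edges and no isolated vertex, so that $|V|\le2M$. Let $\chi$ be the size of its smallest vertex cover. Deciding whether $\chi\le k$, for a given integer $0\le k\le M$, is NP-complete (Karp 1972). We build a network that is convex exactly when $\chi>k$. Set

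$$\kappa=1-\frac{\chi}{2M},\qquad\theta=\rho^2\Big(1-\frac{2k+1}{4M}\Big),\qquad\varepsilon=\frac{\rho^2(1-\rho)}{4M},\qquad B=\frac1{1-\rho}.$$

If $\chi\le k$, then $\theta<\rho^2\kappa$. If $\chi>k$, then $\theta\ge\rho^2\kappa+\varepsilon$.

The locations are the vertices, the edges, and three more points $o_1,o_2,o_3$. Rentals last one period, so $S=0$ and $\mu$ plays no role. The data are as follows.

- *Routing.* From $o_1$, a fraction $1/(2M)$ goes to each vertex and the rest goes to $o_3$. From $o_2$, a fraction $1/M$ goes to each edge. Rentals from vertices end at $o_3$. Rentals from edges and from $o_3$ are round trips. Call this matrix $Q$.
- *Penalties.* The penalty is $1$ at vertices, $\theta$ at $o_1$, and $(1-\rho)\varepsilon$ elsewhere.
- *Repositioning.* Moving from $o_1$ to $o_2$ is free, as is moving from an edge to either endpoint. Every other move between distinct locations costs $B$.

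The triangle inequality holds because no free move can follow another. For $a\in[0,B]^n$, the entry $\hat a_i$ is the maximum of $a$ over $i$ and the locations reachable from $i$ for free.

*Case $\chi\le k$.* Start a chain with $h$ equal to the indicator of a minimum cover. This gives value $1$ on the cover and on all edges, and $0$ elsewhere. Then apply $h=e_{o_2}$. Now $\lambda_{o_1}\ge\rho$, cover vertices have value $\rho$, and the other vertices and $o_3$ have value $0$. Hence

$$g_{o_1}\le\theta+\rho^2\frac{\chi}{2M}-\rho^2=\theta-\rho^2\kappa<0,$$

and the network is not convex.

*Case $\chi>k$.* For $\alpha\in[0,1]^V$, let

$$\psi(\alpha)=\frac1M\sum_{\{j,l\}\in E}\max\{\alpha_j,\alpha_l\}-\frac1{2M}\sum_{j\in V}\alpha_j.$$

If a vertex set $X$ leaves $r$ edges uncovered, then $|X|+r\ge\chi$, so $\psi(\mathbf 1_X)=1-(2r+|X|)/(2M)\le\kappa$. Since $\psi(\alpha)=\int_0^1\psi(\mathbf 1_{\{\alpha>t\}})\,dt$, we have $\psi\le\kappa$ everywhere.

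Call $\lambda\in[0,B]^n$ *admissible* if some finitely supported random vector $\alpha\in[0,1]^V$ satisfies, for all vertices $j$ and edges $\{j,l\}$,

$$\lambda_{o_3}\le\varepsilon,\qquad\mathbb E\alpha_j\le\lambda_j\le\mathbb E\alpha_j+\varepsilon,\qquad\lambda_{\{j,l\}}\le\mathbb E\max\{\alpha_j,\alpha_l\}+\varepsilon.$$

Admissible vectors form a convex set, and each satisfies

$$Q_{o_2}\lambda-Q_{o_1}\lambda\le\mathbb E\psi(\alpha)+\varepsilon\le\kappa+\varepsilon.\tag{EC.7}$$

Let $K$ consist of the $(\lambda,\mu)$ with $\lambda$ admissible and $g_{o_1},g_{o_2}\ge0$. Let $A$ consist of the $(a,b)$ with $a$ admissible and $\rho\lambda\le a\le\beta+\rho Q\lambda$ for some admissible $\lambda$. Both sets are convex, and $0\in K$.

On $K$, the margin at an edge or at $o_3$ equals the penalty there. The margin at a vertex is at least $1-\rho(1+\varepsilon)\ge0$. Thus $g\ge0$ on $K$, and (EC.2) holds.

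Let $(a,b)=F_{R,h}(\lambda,\mu)$ with $(\lambda,\mu)\in K$. Then $a\in[0,B]^n$, because penalties are at most one. Put $\alpha'_j=1$ if $h_j=1$, and $\alpha'_j=\rho\alpha_j$ otherwise. At a vertex $j$, the entry $a_j$ equals $1+\rho\lambda_{o_3}$ in the first case and $\rho\lambda_j$ in the second. At an edge or at $o_3$, we have $a_i\le(1-\rho)\varepsilon+\rho\lambda_i$. Since $\alpha'\ge\rho\alpha$, the vector $\alpha'$ shows that $a$ is admissible. Hence $F_{R,h}(K)\subseteq A$.

Finally, let $(a,b)\in A$. The vector $\hat a$ is admissible, with the same random vector as $a$. Since $\hat a\ge\rho\lambda$, every $i$ satisfies $a_i\le\beta_i+Q_i\hat a$. The margin of $\hat a$ is therefore nonnegative wherever $\hat a_i=a_i$, which includes $i=o_2$. The only remaining case is $\hat a_{o_1}=a_{o_2}$. There, (EC.7) gives

$$a_{o_2}\le(1-\rho)\varepsilon+\rho(Q_{o_1}\lambda+\kappa+\varepsilon)\le Q_{o_1}\hat a+\rho\kappa+\varepsilon,$$

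so $g_{o_1}\ge\theta-\rho^2\kappa-\varepsilon\ge0$. Thus $(K,A)$ is an invariant pair, and the network is convex. □
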